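\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\alo}{\underline{a}}
\newcommand{\ahi}{\overline{a}}

\begin{document}
\title{A Comparison Theorem for Infinite-Alphabet Prefix Codes under Exponential Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P=\{p(i)\}$ be an infinite nonincreasing sequence of positive probabilities. We seek binary prefix codes whose lengths minimize $\log_a\sum_i p(i)a^{n(i)}$, where $a>0$ and $a=1$ stands for expected length. Baer showed that a Golomb code is optimal when $P$ is geometric. We show that, whenever the minimum is finite, each symbol has local Golomb parameters which together determine all optimal codes, and that these are nondecreasing in $a$ and in the normalized tail of $P$. The geometric theorem is the case of constant parameters. It follows that, if $p(i+m)/p(i)$ is eventually monotone with limit below one, then for every $a$ some optimal code is eventually periodic. For $m\le2$, which covers shifted symmetric log-concave laws on the integers, this code ends like a Golomb code. If instead $p(i+1)/p(i)$ converges along residue classes modulo $m$ to positive limits with product below one, all optimal codes have this form, provided $a$ avoids a locally finite set; this proviso cannot be dropped. Two-sided geometric distributions are solved in closed form for every $a$.
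\end{abstract}

\section{Introduction, Motivation, and Main Results}

Huffman's algorithm \cite{Huff} starts from the two least probable symbols, and an infinite source has no such pair. Optimal codes for infinite sources have therefore mostly been found one family at a time, by guessing a tree and confirming the guess on finite reductions. This paper gives a way to compare the optimal codes of two sources without knowing either code.

A {\it source} is a summable sequence $P$ of weights $p(0)\ge p(1)\ge\cdots>0$. Any positive distribution on a countably infinite set becomes a source once it is sorted. A binary prefix code with lengths $N=\{n(i)\}$ incurs Campbell's exponential penalty \cite{Camp}
\begin{equation}
L_a(P,N)=\log_a\sum_i p(i)a^{n(i)},\qquad a>0,
\label{pen}
\end{equation}
read as $\sum_i p(i)n(i)$ when $a=1$. The range $a>1$ arises in buffer overflow \cite{Humb2}, and $a<1$ in communication over a channel that may fail \cite{Baer08}. We call $(P,a)$ {\it admissible} if some code has finite penalty. An optimal code has nondecreasing lengths after symbols of equal weight are permuted. We thus consider only codes with nondecreasing lengths, and identify codes with the same lengths.

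The {\it width} $k_l$ of a code at level $l$ is the number of strings of length $l$ that neither are codewords nor extend one. The widths determine the lengths. The Golomb code G$k$ \cite{Golo} has $k_l=\min(2^l,k)$. A code is {\it Golomb-ended} with parameter $k$ if $k_l=k$ for all large $l$. It is then a finite tree with $k$ unary trees attached, and $n(i+k)=n(i)+1$ for large $i$. A code is {\it eventually periodic} if its sequence of widths is.

Baer \cite{Baer07,Baer08} proved that, for $p(i)=(1-\theta)\theta^i$, the code G$k$ minimizes (\ref{pen}) when $k$ equals
\begin{equation}
K^-(\theta)=\min\{k\ge1: a\theta^k(1+\theta)\le1\}.
\label{K}
\end{equation}
He also proved that sufficiently light tails have optimal codes that are Golomb-ended with parameter $1$. We know of no later published extension of these theorems to other sources for $a\ne1$.

More is known for $a=1$. There the two theorems are due to Gallager and Van Voorhis \cite{GaVV} and Humblet \cite{Humb1}; see also \cite{KHN,LiYa}. Golin \cite{Goli} found all optimal codes for geometric sources. Abrahams \cite{Abra} gave a sufficient condition for a Golomb-ended optimum, and Baer \cite{Baer08} remarked that approaches of this kind can be adapted to (\ref{pen}). Merhav, Seroussi, and Weinberger \cite{MSW} solved two-sided geometric distributions, and Bassino {\it et al.}~\cite{BCSV} solved pairs of geometric variables at special parameters. Golin and Ma \cite{GoMa} treated codes as infinite shortest paths and proved eventual repetition for geometric sources and certain generalizations. Existence and the sibling property for general sources are treated in \cite{LTZ,KlMc}.

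Our main result, Theorem~\ref{comp} in Section~\ref{local}, extends the Golomb parameter to every admissible pair. Each symbol $s$ receives two integers $\kappa^-(s)\le\kappa^+(s)$, equal except at ties, which determine all optimal codes. The theorem states that they are nondecreasing functions of $a$ and of the ratios $p(s+i)/p(s)$, $i\ge1$.

Section~\ref{geometric} recovers (\ref{K}) from this and bounds the widths of all optimal codes for sources whose successive ratios eventually lie in an interval below one. If the ratios converge to $\theta<1$, all optimal codes are Golomb-ended, unless $a\theta^k(1+\theta)=1$ for some $k\ge1$. In that critical case, arbitrarily small perturbations of the geometric source can make the optimal code aperiodic.

Section~\ref{other} treats tails that need not resemble a geometric one. If $p(i+m)/p(i)$ is eventually monotone with limit below one, then for every $a$ some optimal code is eventually periodic, and Golomb-ended if $m\le2$. If the successive ratios approach a positive $m$-periodic sequence with product below one, the same holds for all optimal codes, for $a$ outside a locally finite set. We also extend the solution of \cite{MSW} to every $a>0$. Section~\ref{red} concerns redundancy penalties.

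When $a=1$, the condition of \cite{Abra} already yields Theorem~\ref{geo}(c) and the case $m=1$ of Theorem~\ref{mon}(b). To our knowledge, Theorems~\ref{comp} and~\ref{crit}, and Theorems~\ref{mon} and~\ref{asy} in their stated generality, are new for $a=1$ as well.

\section{Local Golomb Parameters}
\label{local}

All pairs in this section are admissible. Put $T(s)=\sum_{i\ge s}p(i)$. Given a code, let $s_l$ count its codewords of length at most $l$, and put $x_l=s_l+k_l$. Since $k_{l+1}+s_{l+1}-s_l=2k_l$, we have $x_0=1$ and
\begin{equation}
x_{l+1}=x_l+k_l,\qquad 1\le k_l\le x_l.
\label{path}
\end{equation}
Minimizing (\ref{pen}) is equivalent to minimizing
\begin{equation}
F=\sum_i p(i)\sum_{l<n(i)}a^l=\sum_{l\ge0}a^lT(x_l-k_l),
\label{cost}
\end{equation}
because $\sum_i p(i)a^{n(i)}=T(0)+(a-1)F$. We call any sequence satisfying (\ref{path}), from any starting point, a {\it path}, and the last sum in (\ref{cost}) its {\it cost}. Shortest paths are governed by the operator
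$$
(\Phi f)(x)=\min_{1\le k\le x}h_x(k),
$$
$$
h_x(k)=T(x-k)+af(x+k).
$$
This is a top-down, exponentially weighted form of the recursion of Larmore and Przytycka \cite{LaPr}; see also \cite{GoMa,GoZh}. Our exchange arguments are in the spirit of \cite{Topk}.

Write $\Delta f(x)=f(x)-f(x+1)$, and let $\mathcal K$ be the set of nonnegative, nonincreasing, convex functions on the positive integers. For $f\in\mathcal K$ and $1\le k<x$, the increment
\begin{equation}
h_x(k+1)-h_x(k)=p(x-k-1)-a\Delta f(x+k)
\label{inc}
\end{equation}
is nondecreasing in $k$.

\begin{lemma}
\label{step}
(a) $\Phi$ maps $\mathcal K$ into $\mathcal K$.

(b) Let $\Phi$ and $\tilde\Phi$ belong to $(P,a)$ and $(Q,b)$. Let $f,g\in\mathcal K$ and $c>0$, and let $j$ attain the minimum in $(\Phi f)(x+1)$. If $p(i)\le cq(i)$ for $i<x$ and $a\Delta f(y)\le cb\Delta g(y)$ for $y\le x+j$, then $\Delta\Phi f(x)\le c\,\Delta\tilde\Phi g(x)$.
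\end{lemma}

\begin{IEEEproof}
(a) The function $\Phi f$ is nonnegative, and it is nonincreasing since $h_{x+1}(k)\le h_x(k)$. Let $j_1$ minimize $h_{x-1}$ and $j_2$ minimize $h_{x+1}$. The floor $j'$ and the ceiling $j''$ of $(j_1+j_2)/2$ lie in $[1,x]$. Convexity of $T$ and $f$ gives $h_x(j')+h_x(j'')\le h_{x-1}(j_1)+h_{x+1}(j_2)$, so $\Phi f$ is convex.

(b) Put $D(k,k')=h_x(k)-h_{x+1}(k')$, and define $\tilde h,\tilde D$ likewise from $Q,b,g$. Then
\begin{align*}
D(k,k-1)&=p(x-k)+p(x-k+1),\\
D(k,k)&=p(x-k)+a\Delta f(x+k),\\
D(k,k+1)&=a\Delta f(x+k)+a\Delta f(x+k+1).
\end{align*}
Let $k$ minimize $\tilde h_x$. For all feasible $k'$ and $j'$ we have $\Delta\Phi f(x)\le D(k',j)$ and $\tilde D(k,j')\le\Delta\tilde\Phi g(x)$. If $|j-k|\le1$, use $D(k,j)\le c\tilde D(k,j)$. If $j\ge k+2$, use
$$D(j-1,j)\le c\tilde D(j-1,j)\le c\tilde D(k,k+1),$$
which holds because $\Delta g$ is nonincreasing. If $j\le k-2$, use
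$$D(j+1,j)\le c\tilde D(j+1,j)\le c\tilde D(k,k-1),$$
which holds because $q$ is nonincreasing.
\end{IEEEproof}

Let $C_t=\Phi^t0$ and $u_t=a\Delta C_t$. Thus $C_t(x)$ is the least cost of $t$ steps from $x$. It is nondecreasing in $t$, and $C_t(x)\le C_t(1)\le F$ for every code. Hence $C_t$ converges to some $C\in\mathcal K$ with $C=\Phi C$, and every path from $x$ costs at least $C(x)$. The function $u=a\Delta C$ is nonincreasing and tends to zero. Induction on $t$, using Lemma~\ref{step}(b) with $c=1$, shows both that $u_t\le u_{t+1}\le u$ and that
\begin{equation}
p\le q,\ a\le b\quad\Longrightarrow\quad u^{P,a}\le u^{Q,b}.
\label{mono}
\end{equation}

The {\it local Golomb parameters} of symbol $s$ are
\begin{align*}
\kappa^-(s)&=\min\{k\ge1:u(s+2k+1)\le p(s)\},\\
\kappa^+(s)&=\min\{k\ge1:u(s+2k+1)<p(s)\}.
\end{align*}
A statement containing $\pm$ is meant for each sign separately. Since $u$ and $p$ are nonincreasing,
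\begin{equation}
\kappa^\pm(s)\le1+\min\bigl(\kappa^\pm(s+1),\kappa^\pm(s+2)\bigr).
\label{drop}
\end{equation}
By (\ref{inc}), the minimizers of $h_x$ for $f=C$ form an interval $[k^-(x),k^+(x)]$. We call them the {\it optimal widths at $x$}. For $1\le k<x$,
\begin{equation}
k^\pm(x)\le k\iff\kappa^\pm(x-k-1)\le k.
\label{kk}
\end{equation}
Thus $\kappa^\pm$ determines $k^\pm$. Also, (\ref{kk}) gives $k^\pm(x+1)\le k^\pm(x)+1$, and together with (\ref{drop}) it gives $k^\pm(x)\le k^\pm(x+1)+1$. Hence
\begin{equation}
|k^\pm(x+1)-k^\pm(x)|\le1.
\label{lip}
\end{equation}

\begin{lemma}
\label{opt}
A code is optimal if and only if $k_l$ is an optimal width at $x_l$ for every $l$. If $k(x)$ is an optimal width at $x$ and $k(x+1)\le k(x)+1$ for every $x$, then the rule $k_l=k(x_l)$ defines an optimal code. In particular, $k^-$ and $k^+$ define optimal codes.
\end{lemma}

\begin{IEEEproof}
Under such a rule, $s_l=x_l-k(x_l)$ starts at $0$ and is nondecreasing. It tends to infinity, since (\ref{kk}) gives $x-k^+(x)>s$ once $x>s+\kappa^+(s)$. Give length $l$ to $s_l-s_{l-1}=2k_{l-1}-k_l$ symbols. The Kraft sum through length $l$ is $1-k_l2^{-l}$, so there is a prefix code with these lengths and widths.

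For any path, put $\eta_l=h_{x_l}(k_l)-C(x_l)\ge0$. Telescoping gives
$$\sum_{l<t}a^lT(x_l-k_l)+a^tC(x_t)=C(x_0)+\sum_{l<t}a^l\eta_l.$$
The cost of the path is at least the left side, so it exceeds $C(x_0)$ if some $\eta_l>0$. If every $\eta_l=0$, the cost is at most $C(x_0)$ and therefore equal to it.
\end{IEEEproof}

The proof also shows that $C(x)$ is the cost of any path from $x$ that uses only optimal widths. We next show that small values of $u$ do not depend on the heavy symbols.

\begin{lemma}
\label{loc}
Fix $a$, and suppose $p(s+i)=q(r+i)$ for all $i\ge1$. If $y\ge2$ and $u^P(s+y)\le\min(p(s),q(r))$, then $u^Q(r+y)=u^P(s+y)$.
\end{lemma}

\begin{IEEEproof}
We show that $C_t^P(s+x)=C_t^Q(r+x)$ for all $x\ge y$ and all $t$. This is clear for $t=0$. If it holds for $t$, then for $x\ge y$,
$$u_t^Q(r+2x-1)=u_t^P(s+2x-1)\le\min(p(s),q(r)).$$
So the increment (\ref{inc}) at $k=x-1$ is nonnegative in the minimizations defining both $C_{t+1}^P(s+x)$ and $C_{t+1}^Q(r+x)$. Both minima are therefore attained with $1\le k\le x-1$, where the two expressions being minimized coincide.
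\end{IEEEproof}

\begin{theorem}
\label{comp}
Let $(P,a)$ and $(Q,b)$ be admissible, with $a\le b$. If
$$\frac{p(s+i)}{p(s)}\le\frac{q(r+i)}{q(r)}\quad\mbox{for all }i\ge1,$$
then $\kappa^\pm_{P,a}(s)\le\kappa^\pm_{Q,b}(r)$.
\end{theorem}

\begin{IEEEproof}
The tail $p'(i)=p(s+i)$ is admissible. By Lemma~\ref{loc}, if either of $u^P(s+2k+1)$ and $u^{P'}(2k+1)$ is at most $p(s)$, then the two are equal. Thus $\kappa^\pm_P(s)=\kappa^\pm_{P'}(0)$, and likewise for $Q$. Scaling a source scales $u$ and leaves $\kappa^\pm$ unchanged. We may therefore assume $s=r=0$ and $p(0)=q(0)=1$. Now $p\le q$, and (\ref{mono}) applies.
\end{IEEEproof}

For example, suppose $q(i)/p(i)$ is nondecreasing and $a\le b$. Then $k^-_{P,a}\le k^-_{Q,b}$. As $x+k^-(x)$ is nondecreasing by (\ref{lip}), the codes defined by $k^-$ satisfy $x_l^P\le x_l^Q$ for every $l$. A heavier tail or a steeper penalty can thus only increase the number of internal nodes above a given level.

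We will often use one further consequence. Say that $P$ {\it decays geometrically} if $p(i+m)\le\lambda p(i)$ for some $m\ge1$, some $\lambda<1$, and all large $i$. Such a source is admissible for every $a$, since G$k$ has finite penalty for large $k$. Its parameters $\kappa^\pm$ are bounded, by comparison with $q(i)=\lambda^{\lfloor i/m\rfloor}$ at $r=0$.

\section{Nearly Geometric Distributions with Exponential Penalty}
\label{geometric}

For $0\le\theta<1$, define $K^+(\theta)$ as in (\ref{K}) but with strict inequality. Call $\theta$ {\it critical} if $K^-(\theta)\ne K^+(\theta)$, that is, if $a\theta^k(1+\theta)=1$ for some $k\ge1$.

\begin{theorem}
\label{geo}
Let $a>0$, and suppose $0\le\theta_1\le p(i+1)/p(i)\le\theta_2<1$ for all $i\ge r$.

(a) $K^\pm(\theta_1)\le\kappa^\pm(s)\le K^\pm(\theta_2)$ for all $s\ge r$.

(b) Every optimal code has $K^-(\theta_1)\le k_l\le K^+(\theta_2)$ whenever $x_l>r+K^+(\theta_2)$.

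(c) If $K^-(\theta_2)\le k\le K^+(\theta_1)$, some optimal code is Golomb-ended with parameter $k$. If also $r=0$, then G$k$ is optimal.
\end{theorem}

\begin{IEEEproof}
First take $p(i)=\theta^i$ and fix a sign. By Theorem~\ref{comp}, $\kappa^\pm$ is a constant $K$, so $k^\pm(x)=\min(x,K)$. For $x\ge K$ this gives $C(x)=\sum_{l\ge0}a^lT(x-K+lK)$. Hence $a\theta^K<1$ and
\begin{equation}
u(y)=\frac{a\theta^{y-K}}{1-a\theta^K},\qquad y\ge K.
\label{ugeo}
\end{equation}
For $k=K$ and $k=K-1$, it follows that $u(2k+1)-1$ has the sign of $a\theta^k(1+\theta)-1$. Therefore $K=K^\pm(\theta)$.

Part (a) now follows from Theorem~\ref{comp}, the lower bound being trivial if $\theta_1=0$. Part (b) follows from (a), (\ref{kk}), and Lemma~\ref{opt}. In (c) we have $\kappa^-(s)\le k\le\kappa^+(s)$ for $s\ge r$, so $k$ is an optimal width at every $x>r+k$. By (\ref{lip}), Lemma~\ref{opt} applies to the median of $k^-(x)$, $k$, and $k^+(x)$. This median is $k$ for $x>r+k$. If $r=0$, then $k^+(x)=x$ for $x\le k$, and the median is $\min(x,k)$.
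\end{IEEEproof}

The theorem of \cite{Baer07} is part (c) with $r=0$ and $\theta_1=\theta_2$. By part (b), if $p(i+1)/p(i)$ tends to a noncritical $\theta<1$, then every optimal code is Golomb-ended with parameter $K^-(\theta)$. At a critical $\theta$, no rate of convergence ensures this.

\begin{theorem}
\label{crit}
Suppose $0<\theta<1$ and $a\theta^k(1+\theta)=1$ for some $k\ge1$. Let $\sigma(0),\sigma(1),\ldots$ be any binary sequence. Let $\epsilon_i$ decrease strictly to zero, with $\epsilon_0$ sufficiently small in terms of $a$ and $\theta$. Then the source
$$p(i)=\theta^i\bigl(1+(-1)^{\sigma(i)}\epsilon_i\bigr)$$
has $\kappa^\pm(s)=k+\sigma(s)$ for all $s$, and its optimal code is unique. If $\sigma$ has arbitrarily long runs of both values, this code is not eventually periodic.
\end{theorem}

\begin{IEEEproof}
For small $\epsilon_0$, Theorem~\ref{geo}(a) gives $k\le\kappa^-\le\kappa^+\le k+1$. Fix $s$, and put $z=1+(-1)^{\sigma(s)}\epsilon_s$ and $c=1+(-1)^{\sigma(s)}\epsilon_{s+1}$. Consider the sources
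$$Q=(z,c\theta,c\theta^2,\ldots),\qquad G=(c,c\theta,c\theta^2,\ldots).$$
By (\ref{ugeo}), $u^G(2k+1)=c$.

If $\sigma(s)=0$, then $c<z$, and Lemma~\ref{loc} gives $u^Q(2k+1)=c<z$. Thus $\kappa^+_Q(0)\le k$. Since $p(s+i)/p(s)\le q(i)/q(0)$, Theorem~\ref{comp} gives $\kappa^+_P(s)\le k$.

If $\sigma(s)=1$, then $z<c$. Were $u^Q(2k+1)\le z$, Lemma~\ref{loc} would give $u^G(2k+1)\le z$, which is false. Thus $\kappa^-_Q(0)>k$. Since $p(s+i)/p(s)\ge q(i)/q(0)$, we get $\kappa^-_P(s)>k$.

It follows that $k^-=k^+$, and that $k_l=k+\sigma(x_l-k-1)$ once $x_l>k$. The steps of $x_l$ are bounded, so long runs in $\sigma$ produce long runs of the corresponding width.
\end{IEEEproof}

\section{Other Infinite Sources}
\label{other}

In a sorted two-sided distribution the two tails interleave, and successive ratios usually oscillate. Comparison with a geometric source then loses information. We instead compare a source with its own shifts, or with a source having periodic ratios.

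\begin{lemma}
\label{per}
Suppose $(P,a)$ is admissible and $\kappa^-(s+m)=\kappa^-(s)$ for all large $s$. Then any code with $k_l=k^-(x_l)$ for all large $l$ is eventually periodic, with period at most $m$. If $m\le2$, it is Golomb-ended.
\end{lemma}

\begin{IEEEproof}
Since $\kappa^-$ is bounded, (\ref{kk}) shows that $k^-(x)$ depends only on $x\bmod m$ for large $x$. The residues $x_l\bmod m$ therefore enter a cycle of length at most $m$. A cycle of length one has constant width. If $m=2$ and the cycle has length two, both widths are odd, so they are equal by (\ref{lip}).
\end{IEEEproof}

\begin{theorem}
\label{mon}
Let $(P,a)$ be admissible and $m\ge1$. Suppose $p(i+m)/p(i)$ is monotone for $i\ge r$, with limit $\rho$.

(a) For $s\ge r$, we have $\kappa^\pm(s+m)\le\kappa^\pm(s)$ if this ratio is nonincreasing, and the reverse if it is nondecreasing.

(b) If $\rho<1$ (which makes admissibility automatic), some optimal code is eventually periodic with period at most $m$. If $m\le2$, this code is Golomb-ended.

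(c) If $\rho=1$ and $a>1/2$, the widths of every optimal code tend to infinity.
\end{theorem}

\begin{IEEEproof}
A nonincreasing ratio gives
$$\frac{p(s+m+i)}{p(s+m)}\le\frac{p(s+i)}{p(s)}$$
for $s\ge r$ and $i\ge1$, and a nondecreasing ratio gives the reverse. So (a) follows from Theorem~\ref{comp}.

If $\rho<1$, then $P$ decays geometrically. On each residue class, $\kappa^-$ is then a bounded and eventually monotone sequence of integers, hence eventually constant. Lemmas~\ref{opt} and~\ref{per} give (b).

If $\rho=1$, then $p(i+1)/p(i)\to1$. For each $\theta<1$, comparison with $\{\theta^i\}$ gives $\kappa^-(s)\ge K^-(\theta)$ for large $s$. Since $2a>1$, $K^-(\theta)\to\infty$ as $\theta\to1$. By (\ref{kk}), $k^-(x)\to\infty$.
\end{IEEEproof}

The case $m=1$ includes the Poisson, negative binomial, and logarithmic series distributions. When also $r=0$, part (a) and (\ref{kk}) describe the whole code defined by $k^-$. For an admissible log-convex source its widths never decrease. For a log-concave source they double before the first level containing a codeword, and never increase from that level on.

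For $m=2$, let the integer $j\in\mathbb Z$ have probability proportional to $g(j-\delta)$, where $g$ is positive, even, integrable, and log-concave. We may assume $0\le\delta\le1/2$. The sorted weights are the values of $g$ at $\delta,1-\delta,1+\delta,2-\delta,\ldots$, and $g(t+1)/g(t)$ is nonincreasing with limit below one. Every such law thus has a Golomb-ended optimal code, for every offset $\delta$ and every $a>0$.

The restriction $m\le2$ is needed. The dyadic source $p(i)=4^{-1-\lfloor i/3\rfloor}$ has $m=3$, and its only optimal code for $a=1$ has widths $1,2,1,2,\ldots$.

Without monotone ratios, we can absorb small errors in the ratios by changing $a$ slightly.

\begin{lemma}
\label{stab}
Let $P$ and $Q$ decay geometrically, let $a<b$, and suppose
$$\limsup_{i\to\infty}\frac{p(i+1)/p(i)}{q(i+1)/q(i)}\le1.$$
Then $\kappa^+_{P,a}(s)\le\kappa^-_{Q,b}(s)$ for all large $s$.
\end{lemma}

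\begin{IEEEproof}
Let $M$ bound $\kappa^+_{P,a}$, and choose $\lambda>1$ with $(a/b)\lambda^{3M+1}<1$. For large $s$, the tails $p'(i)=p(s+i)/p(s)$ and $q'(i)=q(s+i)/q(s)$ satisfy $p'(i)\le\lambda^iq'(i)$ for all $i$. The parameters of $P'$ are at most $M$, and so are its optimal widths. As $u_t\le u$, (\ref{inc}) shows that all minimizers in $\Phi C_t^{P'}$ are at most $M$ too. We claim that
$$u_t^{P',a}(x)\le(a/b)\lambda^{x+M}u_t^{Q',b}(x)$$
for all $t$ and $x$. This is trivial for $t=0$. If it holds for $t$, then $u_t^{P',a}(y)\le\lambda^yu_t^{Q',b}(y)$ for all $y$, and Lemma~\ref{step}(b) with $c=\lambda^{x+M}$ gives it for $t+1$.

Let $k=\kappa^-_{Q,b}(s)$. If $k>M$, there is nothing to prove. Otherwise $u^{Q',b}(2k+1)\le1$ and the claim give $u^{P',a}(2k+1)<1$. Hence $\kappa^+_{P,a}(s)\le k$.
\end{IEEEproof}

\begin{theorem}
\label{asy}
Let $\rho_0,\ldots,\rho_{m-1}\in(0,1]$ have product less than one. There is a set $E\subset(0,\infty)$, finite in every bounded interval, with the following property. If $a\notin E$ and $p(i+1)/p(i)-\rho_{i\bmod m}\to0$, then every optimal code for $(P,a)$ is eventually periodic with period at most $m$, and Golomb-ended if $m\le2$.
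\end{theorem}

\begin{IEEEproof}
Let $Q$ have ratios exactly $\rho_{i\bmod m}$. By Theorem~\ref{comp}, the positive integer $\kappa^-_{Q,a}(s)$ is $m$-periodic in $s$ and nondecreasing in $a$. Let $E$ consist of the jump points of these $m$ functions of $a$. For $a\notin E$, choose $a'<a<a''$ with $\kappa^-_{Q,a'}=\kappa^-_{Q,a''}$. Two applications of Lemma~\ref{stab} give
$$\kappa^-_{Q,a'}(s)\le\kappa^-_{P,a}(s)\le\kappa^+_{P,a}(s)\le\kappa^-_{Q,a''}(s)$$
for large $s$. So both parameters of $P$ eventually equal $\kappa^-_{Q,a}$, and $k^-(x)=k^+(x)$ for large $x$. Apply Lemmas~\ref{opt} and~\ref{per}.
\end{IEEEproof}

Theorem~\ref{crit} shows that $E$ cannot be omitted, even for $m=1$.

To write codes down, it helps to have a test for constant width. Put $V_k(i)=\sum_{l\ge1}a^lp(i+lk)$. The condition below is that of Abrahams \cite{Abra} when $a=1$, and Baer's light-tail condition \cite{Baer07} when $k=1$.

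\begin{lemma}
\label{test}
Let $(P,a)$ be admissible. Then $k$ is an optimal width at every $x>r+k$ if and only if, for all $i>r$,
\begin{equation}
V_k(i)\le p(i-1)\quad\mbox{and}\quad V_k(i-1)\ge p(i),
\label{abr}
\end{equation}
where the second inequality is omitted if $k=1$.
\end{lemma}

\begin{IEEEproof}
For $x>r+k$, let $\hat C(x)=\sum_{l\ge0}a^lT(x-k+lk)$ be the cost of always using width $k$. If $\hat C$ is finite, it is convex and $a\Delta\hat C(y)=V_k(y-2k)$ for $y\ge r+2k$. By (\ref{inc}), condition (\ref{abr}) then says that $k$ attains the minimum in $(\Phi\hat C)(i+k)$. If $k$ is optimal at every $x>r+k$, then $\hat C=C$ there, so (\ref{abr}) holds.

Conversely, assume (\ref{abr}). Summing its first inequality gives $a\hat C(y)\le T(y-2k-1)$ for $y>r+2k$. So $\hat C$ is finite and $\hat C=\Phi\hat C$ on $x>r+k$. Take a path of cost $C(x)$ from such an $x$, and write $s_l=x_l-k_l$. Iterating gives $\hat C(x)\le C(x)+a^t\hat C(x_t)$. For large $t$ we have $s_{t-2k}\le x_t-2k-1$, and so
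$$a^t\hat C(x_t)\le a^{t-1}T(s_{t-2k}).$$
This tends to zero because the path has finite cost. Thus $\hat C=C$ on $x>r+k$, and $k$ is optimal there.
\end{IEEEproof}

Once optimal widths are known for all $x\ge x^*$, the values of $C$ there are explicit series. The equation $C=\Phi C$ then yields $C(x^*-1),\ldots,C(1)$ in turn, and with them an optimal code.

Take, for example, the negative binomial weights $p(i)=(i+1)2^{-i}$ with $a=2$, to which neither theorem of \cite{Baer07} applies. Here $V_2(i)=(i+5)2^{-i}$, so (\ref{abr}) holds with $k=2$ and $r=4$. Working backward gives $k^-(6)=k^-(5)=k^-(4)=3$ and $k^-(2)=2$. An optimal code therefore has widths $1,2,3,2,2,\ldots$ and lengths $\{2,3,3,3,3,4,4,5,5,\ldots\}$.

Now consider the two-sided geometric distribution, with weights $\theta^{|j-\delta|}$ for $j\in\mathbb Z$, where $0<\theta<1$ and $0\le\delta\le1/2$. After sorting, its ratios alternate between $\theta^{1-2\delta}$ and $\theta^{2\delta}$. Let $\gamma$ be the larger of these, and choose $e\in\{0,1\}$ with $p(e+1)/p(e)=\gamma$. Define $\alo_k$ and $\ahi_k$ as the positive solutions $a$ of
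\begin{align*}
\alo_{2j}&:& a\theta^j(1+\gamma^{-1})&=1,\\
\ahi_{2j}&:& a\theta^j(1+\gamma)&=1,\\
\alo_{2j-1}&:& a\theta^{j-1}+a^2\theta^{2j-1}(1+\gamma^{-1})&=1,\\
\ahi_{2j-1}&:& a\theta^j+a^2\theta^{2j-1}(1+\gamma)&=1,
\end{align*}
for $j\ge1$, except that $\alo_1=0$.

\begin{theorem}
\label{two}
We have $\alo_1\le\ahi_1\le\alo_2\le\ahi_2\le\cdots\to\infty$. For the sorted two-sided geometric source and $a>0$:

(a) If $\alo_k\le a\le\ahi_k$, then G$k$ is optimal.

(b) If $\ahi_k<a<\alo_{k+1}$, the optimal code is unique and has
$$k_l=\begin{cases}
x_l,&x_l\le k,\\
k+1,&x_l>k,\ x_l-k-1\equiv e\pmod2,\\
k,&\mbox{otherwise.}
\end{cases}$$
It is Golomb-ended, its parameter being whichever of $k$ and $k+1$ is even.
\end{theorem}

\begin{IEEEproof}
Since $\gamma\le1$ and $\theta<1$, we have $\alo_k\le\ahi_k$. At $a=\alo_{2j}$, the left side of the equation for $\ahi_{2j-1}$ is $(\gamma+\gamma^2/\theta)/(1+\gamma)$. At $a=\ahi_{2j}$, that for $\alo_{2j+1}$ is $(1+\theta/\gamma)/(1+\gamma)$. As $\gamma^2\ge\theta$, the first is at least one and the second at most one. This proves the ordering, and clearly $\ahi_{2j}\to\infty$.

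By Theorem~\ref{comp}, $\kappa^\pm(s)$ takes one value $A^\pm$ for $s\equiv e\pmod 2$ and one value $B^\pm\le A^\pm$ for the other parity. By (\ref{drop}), $A^\pm\le B^\pm+1$. Writing $z=p(i)/p(i-1)\in\{\gamma,\theta/\gamma\}$, we have
$$\frac{V_k(i)}{p(i-1)}=\begin{cases}
\dfrac{za\theta^j}{1-a\theta^j},&k=2j,\\[2ex]
\dfrac{a\theta^j+za^2\theta^k}{1-a^2\theta^k},&k=2j-1,
\end{cases}$$
with value $\infty$ if the denominator is not positive. Condition (\ref{abr}) asks that this be at most $1$ and, if $k\ge2$, at least $\theta$. The binding cases are $z=\gamma$ and $z=\theta/\gamma$, respectively. Lemma~\ref{test} and (\ref{kk}) therefore give
\begin{equation}
A^-\le k\le B^+\iff\alo_k\le a\le\ahi_k.
\label{AB}
\end{equation}
Part (a) follows as in Theorem~\ref{geo}(c).

In case (b), monotonicity in $a$ and (\ref{AB}) give $B^+\ge k$ and $A^-\le k+1$. The right side of (\ref{AB}) fails for both $k$ and $k+1$, so $A^-=k+1$ and $B^+=k$. Then $A^\pm\le B^\pm+1$ forces $A^+=k+1$ and $B^-=k$. The widths follow from (\ref{kk}). Once $x_l>k$, an odd width changes the parity of $x_l$ and is followed by the even width, which then persists.
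\end{IEEEproof}

The case $a=1$ is due to \cite{MSW}. In case (b), condition (\ref{abr}) fails for every width and every $r$. The Golomb-ended codes of Theorems~\ref{mon} and~\ref{asy} thus cannot all be obtained from that condition.

\section{Redundancy Penalties}
\label{red}

Let $P$ sum to one. For $d>0$, the $d$th exponential redundancy \cite{Baer07} is $d^{-1}\log_2\sum_ip(i)^{1+d}2^{dn(i)}$. This is (\ref{pen}) with weights $p(i)^{1+d}$ and $a=2^d$. Taking powers preserves the hypotheses of Theorem~\ref{mon}(b), so its conclusion holds for each of these penalties.

For the maximum pointwise redundancy $\sup_i[n(i)+\log_2p(i)]$, Baer \cite{Baer07,Baer08} showed that the Golomb code with parameter $\lceil-1/\log_2\theta\rceil$ is optimal for a geometric source. A direct argument, starting from the generalized Shannon lengths of \cite{DrSz}, gives a version for nearly geometric sources.

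\begin{theorem}
Suppose $p(i+1)/p(i)\to\theta\in(0,1)$ and $\mu=-1/\log_2\theta$ is not an integer. Then some code minimizing maximum pointwise redundancy is Golomb-ended with parameter $k=\lceil\mu\rceil$.
\end{theorem}

\begin{IEEEproof}
Let $R$ be the infimum of the penalty. For each $R'>R$, the lengths $\lfloor R'-\log_2p(i)\rfloor$ satisfy the Kraft inequality. Letting $R'\downarrow R$ shows that $n(i)=\lfloor R-\log_2p(i)\rfloor$ defines an optimal code. The increments of $-\log_2p(i)$ tend to $1/\mu$. Hence the number $\nu_l$ of codewords of length $l$ is $k-1$ or $k$ for large $l$, and $i/n(i)\to\mu$.

If the Kraft sum were one, the widths would be $k_l=\sum_{j\ge1}2^{-j}\nu_{l+j}$. These are integers, so $\nu_l$ would be eventually constant and $\mu$ would be an integer. The Kraft sum is thus $1-\eta$ with $\eta>0$.

Choose $r$ so that $k2^{1-n(r)}\le\eta$ and $p(i+k)\le p(i)/2$ for $i\ge r$. There is a full finite binary tree with $r$ leaves at depths at most $n(0),\ldots,n(r-1)$ and $k$ further leaves at depth at most $n(r)-1$. Attach a unary tree to each of the latter. Each symbol $i\ge r$ can then be given length at most $n(r)+\lfloor(i-r)/k\rfloor\le n(i)$. After its lengths are sorted, this Golomb-ended code is still nowhere longer than the optimal one.
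\end{IEEEproof}

\end{document}
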